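# Which Groups Must Reciprocate, and How Much, in Continuous-Time Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which reciprocity conditions, within a large class, force continuous-time consensus systems to converge. The class consists of rules made of cut inequalities, imposed on a family of groups closed under taking subgroups, and of inequalities on partitions into three groups. All are in integral form, with a ratio $K$ and an additive slack $D$. We prove that a rule forces convergence if and only if it controls every partition of the agents into three groups. For instance, only groups containing fewer than half of the agents need to reciprocate.

We then let the constants take values $K_q,D_q$ on successive, sufficiently connected time windows. For $n\ge3$ agents and any rule that forces convergence, consensus is reached if $\sum_q(K_qe^{D_q})^{-\kappa}=\infty$, where $\kappa$ is an explicit exponent. This criterion is optimal when $D_q\ge2n$. As a consequence, under persistent strong connectivity, the uniform bound in the theorem of Martin and Hendrickx can be replaced by a small multiple of the logarithm of the number of connected rounds. No faster order of growth is admissible.

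## I. Introduction

Let $n$ agents hold real values governed by

$$\dot x_i(t)=\sum_{j=1}^n a_{ij}(t)\,(x_j(t)-x_i(t)),\qquad a_{ij}(t)\ge0. \tag{1}$$

The weight $a_{ij}$ measures the influence of $j$ on $i$. In many models the weights are not known in advance, and one needs convergence criteria that rest on the structure of the interactions. Reciprocity gives such criteria: a group that influences the others must be influenced in return.

Martin and Hendrickx [1] showed that the return influence may come late. They assume times $t_p\uparrow\infty$ and constants $K,M$ such that, for every $p$, every set $S$ of agents and every $i,j$,

$$\sum_{k\notin S,\,l\in S}\int_{t_p}^{t_{p+1}}a_{kl}\le K\sum_{k\in S,\,l\notin S}\int_{t_p}^{t_{p+1}}a_{kl}, \tag{2}$$

$$\int_{t_p}^{t_{p+1}}a_{ij}\le M. \tag{3}$$

They conclude that every trajectory converges, and that agents linked by non-integrable weights have the same limit. They also show that (3) cannot simply be deleted. This paper asks for which sets (2) is really needed, and how far (3) can be relaxed.

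After reviewing earlier work, we state the results in Section II. Section III gives examples, including the one that proves necessity in our first theorem. Section IV applies the results to exchanges of random length. The remaining proofs are in Section V, and Section VI lists open questions.

### State of the art

Hendrickx and Tsitsiklis [2] proved convergence, clustering and integrability of $a_{ij}|x_j-x_i|$ under *cut-balance*, the instantaneous form of (2). Martin and Girard [3] allowed the instantaneous ratio to grow. They measure time in rounds, during which every group receives a unit of influence, and obtain consensus when a series of terms $K^{-\lfloor n/2\rfloor}$ diverges.

After [1], Xia et al. [4] studied discrete-time balance over windows of fixed length. Proskurnikov and Calafiore [5] treated communication delays under a pairwise form of (2).

The weakest condition of this type that we know is the *approximate reciprocity* of Parasnis, Franceschetti and Touri [6]. It requires (2) for every set $S$ and over all unions of consecutive intervals, up to a fixed additive constant. Under (3), they prove it equivalent to the existence of a uniformly positive absolute probability sequence. That property leads to convergence and clustering by the theory of Touri and Nedić [7] and of Bolouki and Malhamé [8].

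Another line of work assumes connectivity from a root instead of reciprocity. It includes Moreau's theorem [9], the arc-balance theorem of Shi and Johansson [10], and recent results on communication failures [11], [12].

### Partial reciprocity

The reciprocity results above constrain every group, and those that allow late reciprocation keep the unreciprocated influence bounded. Both requirements exclude natural systems. A large committee may be heard by outsiders without ever listening to them. Two agents may take turns on a channel for durations that have no upper bound.

The oscillating examples of [1] and [3] suggest what must actually be prevented. Two groups stay apart while a third travels between them. Our conditions are therefore organized around partitions into three groups.

### Contributions

Theorem 1 characterizes the rules that force convergence, in the class described in the abstract. It contains the main theorem of [1] and convergence under approximate reciprocity. It also contains the sufficiency of Moreau's condition and of arc-balance on a rooted graph. It applies to systems satisfying none of these conditions, and it gives a uniform bound on the length of trajectories.

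Theorem 2 gives the admissible growth of the constants for each such rule, together with a convergence rate in terms of the interactions that have taken place. A rate of this kind was left as future work in [1]. Corollary 3 identifies the logarithmic threshold for the unreciprocated influence, with its exact constant.

We borrow the counting of rounds from [3] and the use of the adjoint system from the theory of absolute probabilities [6]–[8]. Our counterexamples build on the three-agent examples of [1] and [3].

## II. Problem Statement and Main Results

Let $\mathcal N=\{1,\dots,n\}$. The weights are measurable and locally integrable on $\mathbb R_+$, with $a_{ii}=0$. Trajectories are the locally absolutely continuous solutions of (1). We use the standard facts that the transition matrices are stochastic and invertible. In particular, $\max_i x_i$ is non-increasing and $\min_i x_i$ is non-decreasing. Their difference is denoted by $\Delta(t)$.

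The *persistent graph* $G$ has an edge $(j,i)$ when $\int_0^\infty a_{ij}=\infty$. A *group* is a nonempty proper subset of $\mathcal N$. A *triple* is an ordered partition $(A,B,C)$ of $\mathcal N$ into three nonempty sets. For $S\subseteq\mathcal N$ and an interval $I$, write

$$r_S(t)=\sum_{i\in S,\,j\notin S}a_{ij}(t),\qquad r_S[I]=\int_I r_S(t)\,dt .$$

Thus $S$ receives the influence $r_S$ and exerts the influence $r_{S^c}$.

**Definition 1 (Reciprocity rule).** A *rule* is a pair $\mathcal R=(\mathcal F,\mathcal T)$, where $\mathcal F$ is a family of groups closed under taking nonempty subsets, and $\mathcal T$ is a family of triples closed under exchanging the first two entries. The weights *obey* $\mathcal R$ on an interval $W$, with constants $K\ge1$ and $D\ge0$, if for every bounded interval $I\subseteq W$,

$$r_{S^c}[I]\le K\,r_S[I]+D\qquad\text{for all }S\in\mathcal F, \tag{4}$$

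$$r_C[I]\le K\,(r_A[I]+r_B[I])+D\qquad\text{for all }(A,B,C)\in\mathcal T. \tag{5}$$

The rule is *complete* if every triple $(A,B,C)$ satisfies $A\in\mathcal F$, or $B\in\mathcal F$, or $(A,B,C)\in\mathcal T$.

**Theorem 1.** *Let $\mathcal R$ be a rule.*

*(a) Suppose that $\mathcal R$ is complete and that the weights obey it on $\mathbb R_+$ with constants $K,D$. Then every trajectory satisfies*

$$\int_0^\infty\sum_{i,j}a_{ij}(t)\,|x_j(t)-x_i(t)|\,dt\le\Lambda\,\Delta(0), \tag{6}$$

*where $\Lambda$ depends only on $n,K,D$. Every trajectory converges, and agents in the same weakly connected component of $G$ have the same limit.*

*(b) If $\mathcal R$ is not complete, there are weights that obey it on $\mathbb R_+$ with $K=n^2$ and $D=0$, for which $G$ is strongly connected and some trajectory does not converge.*

Put $h=\lfloor(n-1)/2\rfloor$. Let $b$ be the smallest size of a nonempty subset of $\mathcal N$ that is not in $\mathcal F$. The *exponent* of the rule is

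$$\kappa=\max\{h,\ n-1-b\}.$$

Here are four complete rules, with their exponents for $n\ge3$.

| Rule | $\mathcal F$ | $\mathcal T$ | $\kappa$ |
|---|---|---|---|
| All cuts | all groups | empty | $h$ |
| Minority | groups with fewer than $n/2$ agents | empty | $h$ |
| Leader | groups not containing a fixed agent | empty | $n-2$ |
| Three-group | empty | all triples | $n-2$ |

The minority rule is complete because the smaller of $A$ and $B$ has at most $h$ members. More generally, imposing (4) on the groups of size at most $k$ forces convergence exactly when $k\ge h$. For $n\le4$, it is enough that single agents reciprocate.

To recover the theorem of [1], take $t_0=0$ without loss of generality. Any bounded interval consists of whole intervals $[t_p,t_{p+1}]$ and at most two partial ones, and a cut has at most $n^2/4$ edges in each direction. Hence (2) and (3) give the all-cuts rule with $D=n^2M/2$. The same argument applies to the hypotheses of [6]. Under the all-cuts rule, a group that receives finite total influence also exerts finite total influence, so the weak components of $G$ are strongly connected.

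We next let the constants vary. A compact interval $I$ is a *round* for $\mathcal R$ if

$$r_S[I]\ge1\ \text{ for all }S\in\mathcal F,\qquad r_A[I]+r_B[I]\ge1\ \text{ for all disjoint groups }A,B. \tag{7}$$

An interval during which every group receives at least one unit of influence is a round for every rule.

**Assumption 1 (Reciprocity on windows).** There are successive compact intervals $W_1,W_2,\dots$ with disjoint interiors, each containing $\kappa+1$ rounds with disjoint interiors. On $W_q$, the weights obey $\mathcal R$ with constants $K_q,D_q$.

No reciprocity is required outside the windows, and the constants need not be monotone.

**Theorem 2.** *Let $n\ge3$, let $\mathcal R$ be complete, and let $K_q\ge1$ and $D_q\ge0$.*

*(a) Under Assumption 1,*

$$\Delta(t)\le\Delta(0)\exp\Big(-\frac14\sum_{q:\,W_q\subseteq[0,t]}\big((K_q+2)e^{D_q}\big)^{-\kappa}\Big).$$

*In particular, every trajectory converges to consensus if*

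$$\sum_{q}\big(K_qe^{D_q}\big)^{-\kappa}=\infty. \tag{8}$$

*(b) If (8) fails and $D_q\ge2n$ for all $q$, some system satisfying Assumption 1, with windows covering $\mathbb R_+$, has a trajectory that does not converge.*

Set $\tau_0=0$, and let $\tau_p$ be the first time at which $[\tau_{p-1},\tau_p]$ is a round, or $\infty$ if there is none. The number of rounds completed by time $t$ is $P(t)=\max\{p:\tau_p\le t\}$.

**Corollary 3 (Logarithmic threshold).** *Let $n\ge3$ and $\beta\ge0$.*

*(a) Let $\mathcal R$ be complete and $P(t)\to\infty$. Suppose there are $K,D$ such that, for every $t$, the weights obey $\mathcal R$ on $[0,t]$ with constants $K$ and $\beta\log(1+P(t))+D$. If $\beta\le1/\kappa$, every trajectory converges to consensus. For each $\beta>1/\kappa$, convergence can fail, already with $K=2$.*

*(b) Suppose that (2) holds with $t_0=0$ and that $G$ is strongly connected. Replace (3) by*

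$$\int_{t_p}^{t_{p+1}}a_{ij}\le\beta\log(1+P(t_p))+M,$$

*where $P$ counts rounds for the all-cuts rule. If $\beta\le4/n^3$, every trajectory converges to consensus. For each $\beta>1/h$, convergence can fail, even if $a_{ij}$ and $a_{ji}$ have equal integrals on every $[t_p,t_{p+1}]$.*

**Remark 1 (Clusters).** These results can be applied separately to each weak component $Y$ of $G$. Suppose that the system obtained by deleting the agents outside $Y$ reaches consensus from every initial state. Its transition matrix $\Psi(t,s)$ then converges, for each $s$, to a matrix with equal rows. In the full system,

$$x_Y(t)=\Psi(t,0)x_Y(0)+\int_0^t\Psi(t,s)\xi(s)\,ds,$$

where the input $\xi$ from the other agents is integrable. By dominated convergence, the agents in $Y$ have a common limit.

## III. Examples

### A. Systems with partial reciprocity

*Example 1 (Changing committees).* At each time, let a committee $Q(t)$ contain at least $n/2$ agents. Its members influence one another with weight 1. They influence each outsider with arbitrary weights in $[0,1]$, and outsiders influence nobody. The committee may change in any measurable way.

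A group $S$ with fewer than $n/2$ members cannot contain $Q(t)$. If it meets $Q(t)$, then $r_S(t)\ge1$. Otherwise $r_{S^c}(t)=0$. The minority rule therefore holds with $K=n^2$ and $D=0$, so every trajectory converges.

For $n\ge4$, let successive committees sit for longer and longer periods, while one outsider listens and another is idle. Approximate reciprocity fails, because the committee exerts unbounded influence and receives none. Moreau's condition fails because of the idle agent. If the roles rotate, arc-balance fails too.

Committees of size $h$ would not suffice. An outsider could listen alternately to two disjoint committees holding different values.

*Example 2 (Conditions based on a root).* Moreau [9] assumes that $a_{ij}\le\bar a$ and that, on every interval of length $T$, the edges with integral above $\delta$ form a rooted graph. Of two disjoint groups $A,B$, one does not contain the root. Together they thus receive at least $\delta$ on each such interval, and

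$$r_C[I]\le n^2\bar a\,|I|\le n^2\bar aT\Big(1+\frac{r_A[I]+r_B[I]}{\delta}\Big).$$

This is the three-group rule.

Under arc-balance [10] with $G$ rooted, the persistent weights stay within a fixed ratio of each other, and a persistent edge enters $A$ or $B$. Hence (5) holds again, with the non-persistent weights absorbed in $D$. In both cases $G$ is weakly connected, and Theorem 1 gives consensus.

### B. Oscillations under an incomplete rule: necessity of completeness

*Proof of Theorem 1(b).* Choose a triple $(A,B,C)\notin\mathcal T$ with $A,B\notin\mathcal F$, and call its three sets blocks. For $p\ge0$, let $\omega_p=2^{p+3}n$. Let $X=A$ if $p$ is even and $X=B$ if $p$ is odd. On $[p,p+1)$, set

- $a_{ij}=\omega_p$ if $i\ne j$ are in the same block, or if $i\in C$ and $j\in X$;
- $a_{ij}=1$ if $i\in X$ and $j\in C$.

All other weights vanish. The graph $G$ is strongly connected.

Every group receives at most $n^2\omega_p$. A group that splits a block, or equals $C$, receives at least $\omega_p$.

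A member of $\mathcal F$ contains neither $A$ nor $B$, so it splits a block or equals $C$. Now let $(A',B',C')\in\mathcal T$. If neither $A'$ nor $B'$ splits a block, this triple is a permutation of $(A,B,C)$. Then $C'\ne C$, so $A'$ or $B'$ equals $C$. Thus (4) and (5) hold with $K=n^2$ and $D=0$.

Start with value 0 on $A\cup C$ and value 1 on $B$. Values remain constant within each block, and we denote them by $x_A,x_B,x_C$. During $[p,p+1]$, the gap $|x_C-x_X|$ decays at rate at least $\omega_p$. Consequently $x_X$ moves by at most $n/\omega_p=2^{-p-3}$.

It follows that $x_A\le1/4$ and $x_B\ge3/4$ at all times. At time $p+1$, we have $|x_C-x_X|\le e^{-\omega_p}<1/8$. Hence $x_C$ does not converge. ∎

## IV. Application to half-duplex exchanges of random length

Suppose that $n\ge3$ agents share a channel which carries one transmission at a time. In session $p$, two agents $i,j$ are selected. First $a_{ij}=1$ for a duration $L_p\ge1$, and then $a_{ji}=1$ for the same duration. All other weights are zero. Sessions may be separated by arbitrary idle periods.

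A batch of consecutive sessions is *connected* if its pairs form a connected graph on $\mathcal N$. The durations are random, with no independence assumed. The selection may be adversarial and may depend on the durations and on the states. If the durations are unbounded, approximate reciprocity fails.

**Proposition 4.** *Suppose that $\mathbb P(L_p>\ell)\le C_0e^{-\lambda\ell}$ for all $p$ and $\ell\ge0$. Let $0<\alpha<1$, and suppose that, almost surely, for all large $p$ the first $p$ sessions contain at least $p^\alpha$ disjoint connected batches. If $\alpha\lambda>n-1$, consensus is reached almost surely.*

*Proof.* We have $\alpha\lambda/(2h)>1$. By the Borel–Cantelli lemma, almost surely $L_p\le\frac{\alpha}{2h}\log p$ for all large $p$. Fix such a realization.

For each group $S$, the function $\int_0^t(r_{S^c}-r_S)$ vanishes between sessions and has modulus at most $L_p$ during session $p$. Until session $p+1$ starts, the all-cuts rule therefore holds with $K=1$ and slack

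$$2\max_{k\le p}L_k\le\frac{\alpha}{h}\log p+O(1).$$

Each connected batch is a round. For large $p$, we thus have $P(t)\ge(p-1)^\alpha$ from the start of session $p$ onward. The slack is at most $h^{-1}\log(1+P(t))+O(1)$, and Corollary 3(a) applies to the realized weights. ∎

## V. Proofs

### A. A contraction estimate

The constants $K$ and $D$ enter the estimate through the following scalar lemma.

**Lemma 5.** *Let $\rho,\sigma\ge0$ be integrable on $[v_0,T]$. Suppose that $\int_I\sigma\le K\int_I\rho+D$ on every subinterval $I$, where $K,D\ge0$. Let $\eta>0$, and let $g\ge0$ be absolutely continuous, with*

$$\dot g\ge(\eta-g)\rho-g\sigma$$

*at almost every point where $g<\eta$. Then $g(u)\ge\eta e^{-D}/(K+2)$ whenever $\int_{v_0}^u\rho\ge1$.*

*Proof.* The function

$$y(u)=\int_{v_0}^u\rho(v)\exp\Big(-\int_v^u(\rho+\sigma)\Big)dv$$

solves $\dot y=(1-y)\rho-y\sigma$ with $y(v_0)=0$, and it satisfies $y<1$. At almost every point where $g<\eta y$,

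$$\frac{d}{du}(g-\eta y)\ge(\rho+\sigma)(\eta y-g)\ge0 .$$

Since $g-\eta y\ge0$ at $v_0$, this difference never becomes negative. If $\int_{v_0}^u\rho\ge1$, then

$$y(u)\ge e^{-D}\int_{v_0}^u\rho(v)\,e^{-(K+1)\int_v^u\rho}\,dv\ge e^{-D}\,\frac{1-e^{-(K+1)}}{K+1}\ge\frac{e^{-D}}{K+2}.$$

The last step uses $1-e^{-x}\ge x/(1+x)$. ∎

**Proposition 6.** *Let $n\ge2$. Suppose that the weights obey a complete rule on $[s,t]$ with constants $K,D$, and that $[s,t]$ contains $\kappa+1$ rounds with disjoint interiors. Then*

$$\Delta(t)\le\Big(1-\frac{\gamma^\kappa}{4}\Big)\Delta(s),\qquad\text{where }\gamma=\frac{e^{-D}}{K+2}.$$

*Proof.* We reverse time. Put $T=t-s$, and evaluate all weights at $t-u$ for $u\in[0,T]$. The rule and the rounds are unaffected. Choose $0=u_0<u_1<\dots<u_{\kappa+1}=T$ so that each $[u_{k-1},u_k]$ is a round.

Fix distinct agents $i_0,j_0$, and let $z$ solve the adjoint equation

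$$\dot z_j=\sum_iz_ia_{ij}-z_j\sum_ka_{jk},\qquad z(0)=e_{i_0}-e_{j_0}.$$

The vector $z(u)$ is the difference of two rows of the transition matrix from $t-u$ to $t$. Writing $z_S=\sum_{i\in S}z_i$, we therefore have $z_{\mathcal N}=0$ and $|z_S|\le1$, and

$$x_{i_0}(t)-x_{j_0}(t)=\sum_jz_j(T)x_j(s)\le\Delta(s)\max_Sz_S(T). \tag{9}$$

Define the nonnegative functions $f_S=1-z_S$ and $\tilde f_S=1+z_S$. They satisfy

$$\dot f_S=-\dot{\tilde f}_S=\sum_{i\in S,\,j\notin S}z_ia_{ij}-\sum_{i\notin S,\,j\in S}z_ia_{ij}. \tag{10}$$

Nonnegativity of $f_{S\cup\{i\}}$ and $\tilde f_{S\cup\{i\}}$ gives

$$-\tilde f_S\le z_i\le f_S\qquad\text{for }i\notin S. \tag{11}$$

*Step 1: groups in $\mathcal F$.* We claim that if $S\in\mathcal F\cup\{\emptyset\}$ has size $k\le\kappa$, then $f_S,\tilde f_S\ge\gamma^k$ on $[u_k,T]$.

This is clear for $k=0$. For $k\ge1$, put $\eta=\gamma^{k-1}$. By induction and the closure property of $\mathcal F$, on $[u_{k-1},T]$ we have

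$$z_i=f_{S\setminus\{i\}}-f_S\ge\eta-f_S\qquad\text{for }i\in S.$$

Together with (10) and (11), this yields

$$\dot f_S\ge(\eta-f_S)\,r_S-f_S\,r_{S^c}.$$

Lemma 5, with (4) and (7), gives $f_S\ge\gamma^k$ on $[u_k,T]$. Replacing $z$ by $-z$ gives the bound for $\tilde f_S$.

*Step 2: an inequality for two groups.* For disjoint groups $A,B$, put $g_{A,B}=f_A+\tilde f_B$. Let $C=\mathcal N\setminus(A\cup B)$, which may be empty. A *subpair* of $(A,B)$ is a pair of nonempty sets obtained by removing one agent from $A$ or from $B$.

Suppose that, on some interval, $g_{A',B'}\ge\eta$ for all subpairs $(A',B')$, where $0<\eta\le1$. Write $g=g_{A,B}$. On that interval,

$$z_i\ge\eta-g\ \ (i\in A),\qquad -z_i\ge\eta-g\ \ (i\in B),\qquad |z_i|\le g\ \ (i\in C).$$

For the first bound, use $z_i=g_{A\setminus\{i\},B}-g$ if $|A|\ge2$, and $z_i=1-f_A\ge1-g$ if $A=\{i\}$. The second bound is symmetric, and the third follows from (11).

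By (10),

$$\dot g=\sum_{i\in A,\,j\notin A}z_ia_{ij}-\sum_{i\in B,\,j\notin B}z_ia_{ij}-\sum_{i\notin A,\,j\in A}z_ia_{ij}+\sum_{i\notin B,\,j\in B}z_ia_{ij}.$$

Where $g<\eta$, the entries of $z$ are positive on $A$ and negative on $B$. In the last two sums, the terms with $i\in A\cup B$ then contribute nonnegatively. Those with $i\in C$ contribute at least $-g\,r_C$. Hence, almost everywhere on $\{g<\eta\}$,

$$\dot g\ge(\eta-g)(r_A+r_B)-g\,r_C. \tag{12}$$

*Step 3: triples.* For a triple $(A,B,C)$, define

$$d=d(A,B)=\begin{cases}\min(|A|,|B|)&\text{if }\min(|A|,|B|)<b,\\ |A|+|B|-b&\text{otherwise.}\end{cases}$$

Since $|A|+|B|\le n-1$, we have $1\le d\le\kappa$. We prove by induction on $|A|+|B|$ that

$$g_{A,B}\ge\gamma^{d}\quad\text{on }[u_d,T]. \tag{13}$$

If $\min(|A|,|B|)<b$, the smaller set belongs to $\mathcal F$, and Step 1 gives (13). Otherwise $b\le|A|,|B|\le d$. If $A$ or $B$ belongs to $\mathcal F$, Step 1 applies again.

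In the remaining case, completeness gives $(A,B,C)\in\mathcal T$. Each subpair has $d(A',B')$ equal to $b-1$ or $d-1$, and so at most $d-1$. By induction, (12) holds on $[u_{d-1},T]$ with $\eta=\gamma^{d-1}$. Lemma 5, with (5) and (7), proves (13). This argument includes the case in which there are no subpairs.

*Step 4: the last round.* Let $A$ be any group and $B=A^c$. Every subpair belongs to a triple. By (13), inequality (12) holds on $[u_\kappa,T]$ with $\eta=\gamma^\kappa$ and $r_C=0$. Lemma 5, applied with both of its constants equal to zero, gives

$$2\,(1-z_A(T))=g_{A,A^c}(T)\ge\gamma^\kappa/2.$$

Thus $\max_Sz_S(T)\le1-\gamma^\kappa/4$. Since $i_0,j_0$ were arbitrary, (9) concludes the proof. ∎

### B. Proof of Theorem 1(a)

Write $\mathcal L[I]=\int_I\sum_{i,j}a_{ij}|x_j-x_i|$. We prove by induction on $n$ that there is a finite $\Lambda_n(K,D)$ such that

$$\mathcal L[s,t]\le\Lambda_n(K,D)\,\Delta(s) \tag{14}$$

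whenever the weights obey some complete rule on $[s,t]$ with constants $K,D$. For $n=1$, take $\Lambda_1=0$. Now let $n\ge2$.

Let $m(I)$ be the smallest of the left-hand sides in (7). It depends continuously on the endpoints of $I$. We can therefore divide $[s,t]$ into consecutive intervals $J_p=[s_p,s_{p+1}]$, $p=0,1,\dots$, with $m(J_p)=1$, except that $m\le1$ on the last one. There are finitely many because the weights are locally integrable. Fix one such interval $J=J_p$.

*A cut of bounded weight.* There is a group $X$ with

$$r_X[J]+r_{X^c}[J]\le E:=K+D+1. \tag{15}$$

Indeed, if $r_S[J]\le1$ for some $S\in\mathcal F$, take $X=S$ and use (4). Otherwise, $r_A[J]+r_B[J]\le1$ for some disjoint groups $A,B$, neither of which is in $\mathcal F$. The remaining set $C$ is either empty or satisfies (5). In both cases $r_A[J]+r_B[J]+r_C[J]\le E$. Since $r_{A^c}\le r_B+r_C$, we may take $X=A$.

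*Each side obeys a complete rule.* Let $Y$ be $X$ or $X^c$. Consider the system restricted to $Y$, and write $r^Y$ for its influences. Let $\mathcal F^Y$ consist of the members of $\mathcal F$ that are proper subsets of $Y$. Let $\mathcal T^Y$ consist of the triples $(A,B,C)$ of $Y$ with $A,B\notin\mathcal F$. This rule is complete by construction.

For $I\subseteq J$ and $S\in\mathcal F^Y$,

$$r^Y_{Y\setminus S}[I]\le r_{S^c}[I]\le K\,(r_S^Y[I]+E)+D.$$

For $(A,B,C)\in\mathcal T^Y$, put $A'=A\cup Y^c$. Since $A\notin\mathcal F$, we have $A'\notin\mathcal F$, and so $(A',B,C)\in\mathcal T$. Moreover, $r_{A'}\le r_A^Y+r_{Y^c}$ and $r_B\le r_B^Y+r_Y$. Hence

$$r_C^Y[I]\le r_C[I]\le K\,(r_A^Y[I]+r_B^Y[I]+E)+D.$$

The restricted system thus obeys a complete rule on $J$ with constants $K$ and $D+KE$. By induction, it satisfies (14) on every subinterval of $J$, with the constant $\Lambda'=\max_{k<n}\Lambda_k(K,D+KE)$.

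*The contribution of $J$.* Let $\Psi$ be the transition matrix of the restricted system. For $\tau\in J$,

$$x_Y(\tau)=\Psi(\tau,s_p)x_Y(s_p)+\int_{s_p}^\tau\Psi(\tau,v)\xi(v)\,dv,\qquad \xi_i=\sum_{j\notin Y}a_{ij}(x_j-x_i).$$

By (15), $\int_J\|\xi\|_1\le E\Delta(s_p)$. The diameter of $\xi(v)$ is at most $\|\xi(v)\|_1$. Apply the seminorm $y\mapsto\sum_{i,j\in Y}a_{ij}(\tau)|y_j-y_i|$ to the representation of $x_Y(\tau)$, and integrate over $J$. The triangle inequality, Tonelli's theorem and the induction hypothesis give

$$\int_J\sum_{i,j\in Y}a_{ij}|x_j-x_i|\le\Lambda'(1+E)\,\Delta(s_p).$$

Adding the two sides and the edges across the cut, we obtain

$$\mathcal L[J_p]\le\big(2\Lambda'(1+E)+E\big)\Delta(s_p).$$

*Summation.* All the $J_p$ except possibly the last are rounds, and $\kappa\le n-2$. Proposition 6 gives

$$\Delta(s_p)\le\big(1-\gamma^{n-2}/4\big)^{\lfloor p/(n-1)\rfloor}\Delta(s).$$

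Therefore (14) holds with

$$\Lambda_n(K,D)=4(n-1)\,\gamma^{-(n-2)}\big(2\Lambda'(1+E)+E\big).$$

Taking $s=0$ and $t\to\infty$ proves (6). In particular $\dot x$ is integrable, so $x$ converges. If the two ends of a persistent edge had different limits, the integral in (6) would be infinite. The limits are therefore constant on each weak component of $G$. ∎

### C. Proof of Theorem 2

For part (a), apply Proposition 6 on each window, and use $1-y\le e^{-y}$ and the monotonicity of $\Delta$. Since $K_q+2\le3K_q$, condition (8) gives $\Delta(t)\to0$. The maximum and minimum of the values are monotone, so they converge to a common limit.

For part (b), a courier $c$ travels between two camps. It visits the members of a camp in an order that shields one of them from the value it brings.

**Tours.** Label the members of a camp $1,\dots,k$, and fix $K\ge1$ and $L\ge0$. A *visit* to $j$ consists of three phases of unit length. The only nonzero weights are:

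1. $a_{cj}=L+1$;
2. $a_{cj}=K$ and $a_{jc}=1$;
3. $a_{jc}=L$.

A *tour* consists of visits to $k,k-1,\dots,1$, followed by a closing phase of unit length in which $a_{jc}=1$ for every $j$ in the camp.

**Lemma 7.** *Consider successive tours with parameters $K_p,L_p$, $p\ge1$, and put $\varepsilon_p=e^{-L_p}/K_p$. Suppose that all values lie in $[0,1]$, that the camp starts at 0, and that its members do not move between tours. At the end of every tour,*

$$x_c\le2^k\sum_p\varepsilon_p^k .$$

*Proof.* Consider a visit to $j$, starting with $x_j=y$ and $x_c=y+\delta$. Phase 1 multiplies the gap by $e^{-L-1}$. Phase 2 preserves $x_c+Kx_j$ and multiplies the gap by $e^{-(K+1)}$. At the end of phase 2,

$$x_j=y+e^{-L-1}\delta\,\frac{1-e^{-(K+1)}}{K+1},\qquad x_c=y+e^{-L-1}\delta\,\frac{1+Ke^{-(K+1)}}{K+1}.$$

Phase 3 moves $x_j$ toward $x_c$. Both final values are thus of the form $y+\theta\delta$ with $0\le\theta\le e^{-L}/K\le1$.

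Define $y_0=0$, $w_j(0)=0$ for $1\le j\le k$, and $w_{k+1}\equiv1$. For $p\ge1$, set

$$w_j(p)=\tfrac12w_j(p-1)+\varepsilon_p\,w_{j+1}(p)\quad(j=k,\dots,1),\qquad y_p=y_{p-1}+w_1(p).$$

We show by induction on $p$ that, after tour $p$, every member of the camp satisfies $x_j\le y_p+w_j(p)/2$. This holds initially.

In tour $p$, suppose that $x_c\le y_{p-1}+w_{j+1}(p)$ before the visit to $j$. This is true for $j=k$. By the description of a visit, both $x_c$ and $x_j$ are at most $y_{p-1}+w_j(p)$ afterward. The bound on $x_c$ therefore propagates down to $j=1$ and gives $x_c\le y_p$. The closing phase leaves $x_c$ unchanged and gives $x_j\le y_p+e^{-1}w_j(p)$. This completes the induction.

Take sequence norms over any finite range $1\le p\le p_1$. The inequalities of Minkowski and Hölder give

$$\|w_j\|_{k/(k-j+1)}\le\tfrac12\|w_j\|_{k/(k-j+1)}+\|\varepsilon\|_k\,\|w_{j+1}\|_{k/(k-j)},$$

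where $k/0=\infty$. Iterating from $j=k$ down to $j=1$, we get $y_{p_1}=\|w_1\|_1\le(2\|\varepsilon\|_k)^k$. ∎

**The system.** We partition $\mathcal N=U\cup V\cup\{c\}$ with $|U|=\kappa$, and define a *cycle* in one of two ways.

*Case I: $\kappa=h$.* Then $|V|\ge\kappa$. A cycle is a tour of $U$ followed by a tour of $V$. Every group receives at least one unit of influence in each cycle.

*Case II: $\kappa=n-1-b>h$.* Choose $V\notin\mathcal F$ with $|V|=b$, and fix $v\in V$. A cycle is a tour of $U$ followed by a broadcast of unit length. During the broadcast, $a_{cv}=1$, and $a_{ij}=1$ for all distinct $i,j\in V$. Every group other than $V$ receives at least one unit of influence in each cycle.

In both cases each cycle is a round. Let $W_q$ consist of $\kappa+1$ cycles with parameters $K=K_q$ and $L=D_q-2n$, and place the windows end to end.

**The rule is obeyed.** Let $a'$ denote the weights of phase 1, phase 3 and the closing phases. For each member $j$ of a toured camp, put

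$$\phi_j(t)=\int_0^t(a'_{cj}-a'_{jc}).$$

This function vanishes between tours. It rises to $L+1$ during the visit to $j$, returns to 1 by the end of that visit, and returns to 0 in the closing phase. At most one of the $\phi_j$ exceeds 1 at any time. The sum of any subfamily therefore lies in $[0,L+n]$.

For a group $S$, the difference $r'_{S^c}[I]-r'_S[I]$ is, up to sign, the increment over $I$ of such a sum. The sum runs over the agents that the cut separates from $c$. Hence, for $I\subseteq W_q$,

$$|r'_{S^c}[I]-r'_S[I]|\le L+n. \tag{16}$$

The weights of phase 2, and those inside $V$ during broadcasts, satisfy every cut inequality pointwise with ratio $K_q$. The only remaining weight is $a_{cv}$ in Case II. Its integral over a window is $\kappa+1\le n$.

Thus (4) holds on $W_q$ for *every* group, with constants $K_q$ and $L+2n=D_q$. Applying it to $A\cup B$ and using $r_{A\cup B}\le r_A+r_B$ gives (5) for every triple. Assumption 1 is satisfied.

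**A trajectory oscillates.** The tours in $W_q$ have $\varepsilon_p=e^{2n}(K_qe^{D_q})^{-1}\le1$. Since (8) fails, $\sum_p\varepsilon_p^k<\infty$ for every $k\ge\kappa$. Choose a window so late that, counting only the tours from that window onward, the bound of Lemma 7 is at most $1/4$ for each toured camp.

At the start of that window, assign value 0 to $U\cup\{c\}$ and value 1 to $V$. This state lies on a trajectory because the transition matrix is invertible.

After every later tour of $U$, we have $x_c\le1/4$. In Case I, Lemma 7 applied to $1-x$ gives $x_c\ge3/4$ after every tour of $V$. In Case II, the agents in $V$ stay at 1, so $x_c\ge1-e^{-1}>1/2$ after every broadcast. In neither case does $x_c$ converge. ∎

### D. Proof of Corollary 3

(a) Take $W_q=[\tau_{(q-1)(\kappa+1)},\tau_{q(\kappa+1)}]$. Assumption 1 holds with $K_q=K$ and $D_q=\beta\log(1+(\kappa+1)q)+D$. Condition (8) then holds if $\beta\kappa\le1$.

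For $\beta>1/\kappa$, use the system of Section V-C with $K_q=1$ and $D_q=\beta\log q+2n$, so that $L=\beta\log q$. It has a non-convergent trajectory. Since each cycle is a round, $P(t)$ is at least the number of completed cycles. In particular, $q\le1+P(t)$ for $t\in W_q$.

As $L$ is non-decreasing in $q$, inequality (16) holds for all $I\subseteq[0,t]$ with $L=\beta\log q$. In Case II, the integral of $a_{cv}$ over $I$ is at most 2 plus the number of whole cycles in $I$. By (7), that number is at most $r_S[I]$ for each $S\in\mathcal F$, and at most $r_A[I]+r_B[I]$ for each triple. The rule therefore holds on $[0,t]$ with constants $2$ and $\beta\log(1+P(t))+n+2$.

(b) Strong connectivity of $G$ gives $P(t)\to\infty$. Decompose any $I\subseteq[0,t]$ into whole intervals $[t_p,t_{p+1}]$ and at most two partial ones. As in Section II, the all-cuts rule holds on $[0,t]$ with slack

$$\frac{n^2}{2}\big(\beta\log(1+P(t))+M\big).$$

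If $\beta\le4/n^3$, then $n^2\beta/2\le2/n\le1/h$, and part (a) applies.

For $\beta>1/h$, take the system of Case I with $K_q=1$ and $L=\beta\log q$, and let the $t_p$ be the starting times of the cycles. Its persistent graph is strongly connected. Over each cycle,

$$\int a_{cj}=\int a_{jc}=L+2\le\beta\log(1+P(t_p))+2\qquad(j\ne c),$$

and all other weights vanish. This system has a non-convergent trajectory. ∎

## VI. Conclusion

Among the rules of Definition 1, completeness is exactly what forces convergence. For each complete rule, the unreciprocated influence may grow like $\kappa^{-1}$ times the logarithm of the number of rounds, and the constant $\kappa^{-1}$ cannot be increased.

Three questions remain open here. We have not classified families of cuts that are not closed under taking subgroups. For the edgewise bound (3), we have found the optimal order of growth, but have located its constant only between $4/n^3$ and $1/h$. Finally, our proofs do not cover delays in the transmitted values.
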